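# On Graph Invariants Below the Semi-Streaming Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-streaming model grants an algorithm O(n · polylog n) bits, on the grounds that little can be learned about an n-vertex graph with less. This belief has been tested one problem at a time. We prove a form of it for all exactly computed graph invariants at once. Let f be any isomorphism-invariant function that a randomized algorithm computes, on every graph and every edge order, in P passes and S bits. Take an arbitrary graph and flip each vertex pair independently with probability q ≤ 1/2. We show that if PS ≤ c·qn/log n, for an absolute constant c > 0, then with probability at least 1 − 2^(−cqn) the value of f on the result is a fixed function of its number of edges. In particular, an invariant computable with PS = o(n/log n) is determined by the edge count on all but an exponentially small fraction of graphs. For one pass, the edge count already determines f with high probability when S + log n ≤ c·min(n, qn²). Both thresholds are optimal up to polylogarithmic factors. For Erdős–Rényi graphs of every density between 1/n and 1/2, the law also holds whenever PS ≤ c·n^(1/5)/log n.

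## 1 Introduction

Feigenbaum, Kannan, McGregor, Suri and Zhang [7] formalized the semi-streaming model because they expected that graph problems could not be studied fruitfully in much less than linear space. Their evidence consisted of examples, such as testing for a path of length two. Many more lower bounds are now known [10, 20, 9, 1], including dichotomies for subgraph finding [18]. Each rests on a construction designed for one problem or one family of problems. They leave open whether some other feature of a typical graph can be computed in small space.

Other models have theorems about all problems with a given symmetry. Every nontrivial monotone graph property needs Ω(n²) deterministic queries [16], and every nontrivial graph property has sensitivity Ω(n) [21]. Blais and Yoshida [3] show that graph properties testable from a constant number of samples are essentially properties of the edge density. These results concern access to a few positions of the input, whereas a streaming algorithm reads all of it. There are also classifications of streamable sums over frequency vectors [5, 4] and of permutation-invariant communication problems [8]. They assume symmetry under all permutations of the coordinates. For graphs, that assumption already says that the function depends only on the number of edges, which is what we want to deduce. We know of no earlier streaming lower bound for arbitrary graph invariants.

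A general theorem has to allow for exceptions. A small-space algorithm can count edges. It can test by fingerprinting whether the graph is regular, or whether all degrees are even. With two passes it can find a vertex that meets a constant fraction of the edges. Apart from the edge count, all of these features disappear when the graph is slightly perturbed, as in smoothed analysis [19]. We show that this happens to every invariant that can be computed in small space.

Our results concern total invariants that are computed exactly, with error probability 1/3, in P passes and S bits over adversarially ordered streams. They do not cover approximation or promise problems. The main result is that if PS ≤ c·qn/log n, then after noise of rate q is applied to *any* graph, the invariant equals a fixed function of the edge count with overwhelming probability (Theorem 1). Taking q = 1/2, any invariant that says more than the edge count about a constant fraction of all graphs needs PS = Ω(n/log n). For one pass and S ≤ cn, flipping O(S + log n) random pairs is already enough (Theorem 2). For sparse random graphs, where Theorem 1 is weak, we prove a polynomial multi-pass bound (Theorem 3). We complement Theorems 1 and 2 with algorithms that match them up to factors O(log² n) and O(log n) (Theorem 4).

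The proof uses the one thing we know about the invariant: a player who holds part of the stream may relabel its vertices. This turns random edges into a source of disjointness instances, and shows that a noisy graph has few separate places where moving an edge changes the invariant. We can therefore rewire the graph extensively. If even one such place exists, we rewire until it has many symmetric copies, which is a contradiction. We borrow three ideas: the link between sensitivity and disjointness [14], the link between shattering and one-way communication [12], and Turán's use of symmetry to multiply a sensitive position [21].

## 2 Preliminaries

Graphs are simple and have vertex set V = [n]. A *pair* is a two-element subset of V. We identify a graph G with its edge set, so |G| is its number of edges. The *state* of a pair says whether it is an edge. A graph stream lists each edge exactly once. Logarithms are to base 2.

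**Definition 1.** An *invariant* is a function f on graphs, with values in any set, that agrees on isomorphic graphs. An algorithm *computes* f in P passes and S bits if it makes P ≥ 1 passes, uses S ≥ 1 bits of memory, and outputs f(G) with probability at least 2/3 for every G and every edge order. It may be non-uniform, and it has unlimited time and free access to a random string.

**Definition 2.** For a graph X and 0 < q ≤ 1/2, the random graph X_q is obtained by flipping the state of each pair independently with probability q. The *default value* g(m) of f is a most frequent value of f among the graphs with m edges. A graph G is *exceptional* if f(G) ≠ g(|G|).

The function g depends only on f. We generate X_q as follows. Each pair is declared *fair* independently with probability 2q. Fair pairs receive independent uniform states, and the other pairs keep their states from X.

Exceptional graphs exist even for very cheap invariants. To test whether all degrees are even, choose a random vertex set and keep the parity of the number of edges leaving it. The parity is zero if all degrees are even, and is a uniform bit otherwise.

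Besides the Chernoff bound and Pinsker's inequality, we use four standard facts. The *deficiency* of a random bit string is its length minus its entropy.

- **(F1)** Let Alice hold x ⊆ J and Bob hold y ⊆ J, with |x ∩ y| ≤ 1. Deciding whether x and y intersect takes Ω(|J|) bits of communication [11, 15, 2]. If Alice instead holds i ∈ J, a single message from Bob that lets her decide whether i ∈ y needs Ω(|J|) bits [12]. Both bounds allow shared randomness and error 1/3.
- **(F2)** A subset of {0,1}^a that shatters no d coordinates has at most Σ_{j<d} C(a, j) elements [17].
- **(F3)** Let z have deficiency D. Let T be an independent random set of coordinates that contains each coordinate with probability at most θ. Then the expected deficiency of z restricted to T is at most θD. This form of Shearer's lemma [6] holds because that deficiency is at most Σ_{i∈T} (1 − H(z_i | z_1, …, z_{i−1})).
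- **(F4)** Let z have deficiency D, and let b and Z be functions of z. Suppose that, for a uniform z, the string b would be uniform given each value of Z; its length may depend on Z. Then the expected deficiency of b given Z is at most D. This follows from the chain rule for relative entropy.

From now on, f is an invariant computed in P passes and S bits, and c > 0 is a sufficiently small absolute constant. The constants in O(·) and Ω(·) do not depend on c. Since PS ≥ 1, the hypotheses of Theorems 1–3 force n to be large.

## 3 Sensitive Swaps

A *swap* μ = (e, e′) exchanges the states of two distinct pairs, and G^μ denotes the resulting graph. Its *core* is e ∩ e′, which is empty or a single vertex. The other vertices of e ∪ e′ are its *tips*. The swap is *sensitive* for a function h at G if h(G^μ) ≠ h(G).

In this section, h is one of two kinds of functions, each with a set R of at most four *roots*:

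- h = f, with R = ∅;
- h = h_μ, the indicator that a fixed swap μ is sensitive for f, with R the vertex set of μ.

In both cases h is unchanged by vertex permutations that fix R pointwise. It can be computed in P passes and O(S) bits with error 1/10. For h_μ, run several copies of the algorithm for f on the stream, run several more with the two pairs of μ interchanged, and compare the majority answers.

### 3.1 Relabeling Part of the Stream

A *board* is a set B of pairs together with involutions τ_1, …, τ_a of V that fix R pointwise and map B to itself. We write

G^[i] = (G ∖ B) ∪ τ_i(G ∩ B).

The board is *admissible* if P = 1, or if no pair of B is moved by two of the τ_i.

**Lemma 1.** There is an integer d = O(PS) with the following property. Take an admissible board and J ⊆ [a]. Suppose that there are graphs G_y, for y ⊆ J, that agree outside B and satisfy

G_y^[i] = G_y for i ∈ J ∖ y, and h(G_y^[i]) ≠ h(G_y) for i ∈ y.

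Then |J| < d.

*Proof.* Let A = G_y ∖ B, which does not depend on y, and let E_y = G_y ∩ B.

Suppose first that no pair of B is moved by two involutions. Given x ⊆ J, Alice forms the product τ_x of the τ_i with i ∈ x, and streams τ_x⁻¹(A). Given y, Bob streams E_y. Alice's edges lie outside B, so no edge is repeated. The value of h on the streamed graph is h(A ∪ τ_x(E_y)).

On B, the involutions have disjoint supports. Hence A ∪ τ_x(E_y) equals G_y if x ∩ y = ∅, and equals G_y^[i] if x ∩ y = {i}. Bob knows h(G_y), so the output tells him which case holds. Simulating the algorithm takes O(PS) bits, and (F1) applies.

Now suppose that P = 1. Bob streams E_y first and sends the memory contents. Alice, holding i ∈ J, finishes the computation once with A and once with τ_i(A). With probability at least 4/5 she learns both h(G_y) and h(G_y^[i]), and hence whether i ∈ y. Again (F1) applies. ∎

Fix δ = 10⁻⁴ and K = 10⁶·d, so that K = O(PS). Put Λ(a) = log Σ_{j<d} C(a, j). This function is nondecreasing. For a ≥ K we have Λ(a) ≤ a·H₂(d/a) ≤ δa, where H₂ is the binary entropy function.

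**Lemma 2.** Take an admissible board and a random graph G that is constant outside B. Let b_i indicate that G^[i] ≠ G, and let D be the deficiency of b ∈ {0,1}^a. Then the expected number of i with h(G^[i]) ≠ h(G) is at most √(2a(D + Λ(a))).

*Proof.* Let v_i indicate that b_i = 1 and h(G^[i]) = h(G). Fix a value of v and consider the vectors b that occur with it. A set of coordinates that they shatter contains only indices with v_i = 0. For those indices, b_i = 1 means that h changes. By Lemma 1, no d coordinates are shattered. So (F2) gives H(b | v) ≤ Λ(a), and v has deficiency at most D + Λ(a).

We have H₂(1/2 + x) ≤ 1 − 2x². By subadditivity and concavity of entropy, a string of length a and deficiency D′ therefore has expected weight within √(aD′/2) of a/2. Apply this to b and to v. The quantity to be bounded is the difference of their expected weights. ∎

The bound is concave in D, so it may be averaged over any conditioning.

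### 3.2 Swaps in the Presence of Random Edges

A family of swaps is *separated* if their tip sets are disjoint from one another, from all their cores, and from R. A *fan* for a swap is a set of pairs that contain its core and are otherwise disjoint. Thus a fan is a star if the core is a vertex, and a matching if the core is empty. Removing the core from a pair of the fan leaves its *petal*.

**Lemma 3.** Let μ_1, …, μ_κ be separated swaps, where either κ = K, or κ = 1 and P = 1. Let t ≥ 200K, and let each μ_i have a fan of 3t pairs; different fans may overlap. Let G be a random graph in which the pairs of the fans have independent uniform states, independently of all other states. Then the probability that all the μ_i are sensitive for h at G is less than 2^(−δt).

*Proof.* The roots and the swaps occupy at most 4K + 4 ≤ t vertices. From each fan, keep a set Φ_i of 2t pairs whose petals avoid these vertices. Let Φ be the union of the Φ_i, and fix all states outside Φ.

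Suppose that the event has probability at least 2^(−δt), and condition G on it. The states on Φ now have deficiency at most δt. Write μ_i = (e_i, e′_i). Since it is sensitive, we may assume that e_i is an edge and e′_i is not.

Split Φ_i into t swaps ν_ij = (p_ij, p′_ij). Call (i, j)

- *level* if p_ij and p′_ij have the same state;
- *aligned* if only p_ij is an edge;
- *reversed* if only p′_ij is an edge.

Choose j(1), …, j(κ) ∈ [t] and i ∈ [κ] uniformly, independently of one another and of G. Put j = j(i), μ = μ_i and ν = ν_ij. We show that, with positive probability,

h(G) = h(G^μν) = h(G^μ). (1)

This contradicts the sensitivity of μ.

*Claim 1: (i, j) is reversed with probability at least 0.24.*

By (F3), the two states of ν have expected deficiency at most δ. By Pinsker's inequality, the probability is at least 1/4 − √δ.

*Claim 2: h(G^μν) ≠ h(G^μ) with probability at most 0.02.*

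Fix i and condition on the states of Φ ∖ Φ_i. Use the board B = Φ_i whose jth involution exchanges the two petals of ν_ij. It is admissible, and on B its jth involution acts as ν_ij. Apply Lemma 2 to G^μ. The bit b_j is the exclusive-or of the two states of ν_ij, so by (F4) the expected deficiency of b is at most δt. The expected number of j for which ν_ij is sensitive at G^μ is therefore at most √(2t(δt + δt)) = 0.02t.

*Claim 3: The probability that (i, j) is reversed and h(G^μν) ≠ h(G) is at most 0.05.*

Let τ_ij be an involution that exchanges the tips in e_i with the petal of p_ij, exchanges the tips in e′_i with the petal of p′_ij, and fixes all other vertices. It interchanges e_i with p_ij, and e′_i with p′_ij. Its effect on the states of these four pairs is trivial if (i, j) is aligned, and is that of μ_i ν_ij if (i, j) is reversed.

Suppose that κ = 1 and P = 1. Condition on the set of level indices. Use the board B = Φ ∪ {e_1, e′_1} with the τ_1j for the non-level j. By (F4) and Lemma 2, the probability in question is at most 0.02, as in Claim 2.

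Now let κ = K. Call an index i *clean* if the petals of ν_{i,j(i)} avoid those of ν_{i′,j(i′)} for all i′ ≠ i. An index fails to be clean with probability at most 4K/t ≤ 0.02.

Let Q consist of the pairs of μ_i and ν_{i,j(i)} for all clean i. Let B consist of Q and of all pairs containing no vertex moved by any τ_{i,j(i)} with i clean. Each of these involutions moves only its own four pairs of B. So any subfamily of them forms an admissible board with B.

Let T be the set of pairs of Φ that meet a petal of some ν_{i,j(i)}. A given pair lies in T with probability at most 2K/t. By (F3), the states on T have expected deficiency at most 2δK. No pair of Φ contains a tip of any μ_i, so Φ ∖ B ⊆ T ∖ Q.

Condition on j(1), …, j(K), on the states of T ∖ Q, and on which clean indices are level. Then G is constant outside B. Apply Lemma 2 to the clean, non-level indices. The string b records which of them are reversed. By (F4), applied to the states on T, its expected deficiency is at most 2δK. The expected number of these indices at which h changes is thus at most √(2K(2δK + δK)) < 0.025K. Adding the indices that are not clean proves the claim.

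Together, the claims show that (1) holds with probability at least 0.24 − 0.02 − 0.05 > 0. ∎

### 3.3 Rewiring

Lemma 3 lets us change a graph extensively while preserving h. The following procedure is used only in the analysis and has full access to the graph.

**Algorithm 1 (Rewire).** The input is a graph and k lists of swaps, in which no pair occurs twice. While some list has a next swap that is not sensitive for h at the current graph, perform that swap.

The algorithm preserves the value of h. Its *outcome* is the vector giving the number of swaps performed from each list. There are at most n^(2k) possible outcomes.

**Lemma 4.** Let G be uniformly random on a set Φ of pairs and fixed elsewhere, and let t ≥ 200K. Fix k lists that use no pair of Φ. Suppose that Φ contains a fan of 3t pairs for every swap in the lists, and that any r swaps from distinct lists include K separated ones. Then, except with probability n^(2k)·2^(−δt), Algorithm 1 leaves fewer than r lists unfinished.

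*Proof.* Fix an outcome with at least r unfinished lists, and choose K separated swaps among their next swaps. Applying the swaps specified by this fixed outcome to G gives a graph that is still uniform on Φ and fixed elsewhere. The algorithm can stop with this outcome only if all K chosen swaps are sensitive at that graph. By Lemma 3, this has probability less than 2^(−δt). Sum over the outcomes. ∎

## 4 Zero–One Laws

It is enough to show that a single swap is rarely sensitive.

**Lemma 5.** Let n ≥ 5, and let 𝒳 be either the set of all graphs or the set containing only the empty graph. Suppose that, for every X ∈ 𝒳, each swap with a one-vertex core is sensitive for f at X_q with probability at most η. Then, for every X ∈ 𝒳, the graph X_q is exceptional with probability at most 3n²η. The same holds if the hypothesis is made for swaps with empty core instead.

*Proof.* The swap (e, e′) is the product of (e, e″), (e′, e″) and (e, e″), for any third pair e″. So every permutation ρ of the pairs is a product of at most 3n²/2 swaps of the required kind. Permuting the pairs of X_q gives a graph distributed as X′_q for some X′ ∈ 𝒳. Writing G = X_q, a union bound gives

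Pr[f(G^ρ) ≠ f(G)] ≤ 3n²η/2.

Now take ρ uniformly at random. Given G, the graph G^ρ is uniform among the graphs with |G| edges. A value other than the default is taken on at most half of them. So if G is exceptional, then f(G^ρ) ≠ f(G) with probability at least 1/2. ∎

### 4.1 Many Passes

Assume that PS ≤ c·qn/log n. Fix a graph X and a swap μ = (w_0 u_0, w_0 u′_0). We will rewire X_q, preserving h_μ, until it contains many copies of the two tips u_0, u′_0.

Put k = 18K and t = ⌊qn/30⌋. For small c we have t ≥ 200K and 4k log n ≤ δt/2. Choose further distinct vertices u_i, u′_i for i = 1, …, k. For 0 ≤ i ≤ k, call {u_i, u′_i} the ith *couple*.

Split the vertices other than w_0 and the couples into sets V_0, V_1, V_2, each of size at least n/4. Inside each V_a, choose disjoint sets Z^a, T^a_1, …, T^a_k with |Z^a| ≥ n/10 and |T^a_i| ≥ n/(10k). Let a(w) = a + 1 mod 3 if w ∈ V_a, and let a(w) = 0 if w is w_0 or lies in a couple. For every vertex w, define the following sets of pairs.

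- The *decoys* of w are the fair pairs wz with z ∈ Z^{a(w)}. They serve as a fan at w.
- For 1 ≤ i ≤ k, the *reserve* (w, i) is the set of pairs wx with x ∈ T^{a(w)}_i. It supplies edges and non-edges for rewiring the ith couple.

Because a(·) is cyclic, all these sets of pairs are disjoint. An index i is *supplied* if, for every w, the reserve (w, i) contains at least four edges and four non-edges of X_q.

Let x belong to the ith couple. To *set* a pair wx to a given state means to do nothing if it already has that state, and otherwise to swap it with an unused pair of that state from the reserve (w, i). This swap has core w.

**Algorithm 2 (Clone).** Both steps run Algorithm 1 with h = h_μ.

1. Use one list for each supplied index i. It sets wx to a non-edge for every x in the ith couple and every w in a couple of smaller index. It also sets u′_i u_i, with core u′_i, to the state of u′_0 u_0. Let I be the set of indices whose lists are finished, and let U be the union of the couples with index in I ∪ {0}.
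2. Use one list for each i ∈ I. For every w ∉ U, it sets w u_i to the state of w u_0, and sets w u′_i to the state of w u′_0. Let I′ be the set of indices whose lists are finished, and let G* be the final graph.

Each step takes at most two pairs from each reserve, so the lists are well defined.

**Lemma 6.** If μ is sensitive for f at X_q, then μ_i = (w_0 u_i, w_0 u′_i) is sensitive for f at G* for every i ∈ I′.

*Proof.* Both steps preserve h_μ, so μ is sensitive at G*. After Step 1, there are no edges between distinct couples in U, and the pairs inside these couples all have the same state. Step 2 changes no pair inside U. For i ∈ I′, it gives u_i and u′_i the same neighbors outside U as u_0 and u′_0, respectively. So (u_0 u_i)(u′_0 u′_i) is an automorphism of G*, and it carries μ to μ_i. ∎

**Lemma 7.** The swap μ is sensitive for f at X_q with probability 2^(−Ω(qn)).

*Proof.* The expected number of decoys of a vertex is at least qn/5. So every vertex has at least 3t decoys, except with probability n·e^(−qn/40).

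Each pair takes each state with probability at least q. An index therefore fails to be supplied with probability at most 2n·e^(−qn/(80k)) ≤ e^(−qn/(160k)), for small c. These failures are independent. Hence at least 17K indices are supplied, except with probability 2^k·e^(−qnK/(160k)) = 2^(−Ω(qn)).

Condition on the set of fair pairs and on the states of all pairs that are not decoys, and assume that both events hold. The decoys still have independent uniform states.

In either step, the tips of the swaps in list i lie in the ith couple or in the sets T^a_i. So swaps from distinct lists have disjoint tips, and no tip is a root. Given 8K such swaps, color the vertices red or blue at random and keep the swaps with a red core and two blue tips. Each is kept with probability 1/8, and those kept are separated. Thus any 8K swaps from distinct lists include K separated ones.

The lists of Step 1 are now fixed and use no decoy. By Lemma 4, we have |I| > 9K, except with probability n^(2k)·2^(−δt).

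For Step 2, fix any possible outcome of Step 1 with |I| > 9K and apply its swaps. We do not condition on the algorithm producing this outcome; we will sum over outcomes instead. The outcome determines U. Condition on the states of the decoys of the vertices in U. This fixes every pair that meets U, and hence fixes the lists of Step 2. The decoys of the vertices outside U remain uniform, and these lists do not use them. All cores lie outside U. By Lemma 4, we have |I′| > K, except with probability n^(2k)·2^(−δt).

Finally, fix also a possible outcome of Step 2 with |I′| > K, and apply its swaps. The swaps μ_i with i ∈ I′ are separated, and the decoys of w_0 are still uniform. By Lemma 3 with h = f, they are all sensitive with probability less than 2^(−δt).

By Lemma 6, the swap μ can be sensitive at X_q only if one of the unlikely events above occurs. Summing over the outcomes, the total probability is at most

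2^(−Ω(qn)) + 3n^(4k)·2^(−δt) = 2^(−Ω(qn)). ∎

**Theorem 1.** Let f be an invariant computed in P passes and S bits, let 0 < q ≤ 1/2, and suppose that PS ≤ c·qn/log n. Then, for every graph X,

Pr[f(X_q) ≠ g(|X_q|)] ≤ 2^(−cqn).

In particular, if PS ≤ cn/(2 log n), then f(G) = g(|G|) for all but a 2^(−cn/2) fraction of all graphs G.

*Proof.* Combine Lemmas 5 and 7. The factor 3n² is absorbed because qn ≥ (log n)/c. For q = 1/2, the graph X_q is uniformly distributed. ∎

The theorem can be read as a test for hardness. If X and X′ have the same number of edges, then |X_q| and |X′_q| have the same distribution. So any graph property whose probabilities on X_q and X′_q differ by more than 2^(1−cqn) requires PS > c·qn/log n.

### 4.2 One Pass

For one pass, Lemma 3 applies to a single swap. No cloning is needed, and a random matching provides all the noise we use. Put M = min(n, qn²).

**Lemma 8.** For n ≥ 12, the fair pairs contain a matching of size ⌊M/8⌋, except with probability e^(−M/16).

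*Proof.* Build a matching greedily, examining a pair only if it avoids the current matching. If the process ends with fewer than ⌊M/8⌋ pairs, it has examined all pairs among at least 3n/4 vertices, and so at least n²/4 pairs. The first ⌈n²/4⌉ examinations then had fewer than M/8 successes. These are independent trials with at least qn²/2 ≥ M/2 expected successes, so the Chernoff bound applies. ∎

**Theorem 2.** Let f be an invariant computed in one pass and S bits, let 0 < q ≤ 1/2, and suppose that S + log n ≤ cM. Then, for every graph X,

Pr[f(X_q) ≠ g(|X_q|)] ≤ 2^(−cM).

*Proof.* Let t = ⌊M/24⌋, so that t ≥ 200K for small c. The matching of Lemma 8 contains a fan of 3t pairs for any swap with empty core. By Lemma 3 with κ = 1, such a swap is sensitive for f with probability at most e^(−M/16) + 2^(−δt). Apply Lemma 5. ∎

### 4.3 Sparse Random Graphs

Many properties, such as connectivity and planarity, have their thresholds at densities where Theorem 1 says little. For the Erdős–Rényi graph G(n, q), which is X_q with X empty, we can reach these densities by cloning whole components.

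**Theorem 3.** Let f be an invariant computed in P passes and S bits, with PS ≤ c·n^(1/5)/log n. Then, for every q with 1/n ≤ q ≤ 1/2, the graph G(n, q) is exceptional with probability at most 2^(−c·n^(1/5)).

*Proof.* If qn ≥ n^(1/5), use Theorem 1. Otherwise put Δ = ⌈n^(1/5)⌉, so that K = O(Δ/log n). Fix a swap μ with empty core and vertex set R. By Lemma 5, it suffices to show that μ is sensitive for f with probability 2^(−Ω(Δ)).

Except with probability 2^(−Ω(Δ)), the following hold.

- Every vertex lies in at most 4Δ fair pairs.
- The fair pairs contain vertex-disjoint matchings Φ and Ψ, each of size ⌊n/20⌋. We choose them by Lemma 8, before drawing the states.
- Ψ contains at least n/50 edges and at least n/50 non-edges.

Condition on the fair pairs and on all states outside Φ. Partition V into *blocks* of between 20Δ and 40Δ vertices. Each block is either a union of pairs of Φ, a union of pairs of Ψ, or disjoint from both matchings. Call blocks of the last kind *plain*. We use Φ for all fans, with t = ⌊n/90⌋, and run Algorithm 1 with h = h_μ.

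*Step 1: Isolate μ.* At most 2Δn edges join distinct blocks. At least 7Δn pairs inside blocks are not fair, and these are non-edges. So we can greedily assign to each edge between blocks its own such non-edge, vertex-disjoint from it. This gives a set of swaps with empty cores, and each vertex lies in at most 44Δ of them. Any r = 400ΔK of these swaps therefore include K that are vertex-disjoint and avoid R, and so are separated.

Distribute the pending swaps evenly over 4r lists and run Algorithm 1. When the conclusion of Lemma 4 holds, the number L of pending swaps falls to at most L/4 + r. After ⌈log n⌉ such rounds, at most 2r edges join distinct blocks.

Let W be the union of the blocks that meet R or one of these edges. Then |W| = O(KΔ²). No edge leaves W or any block outside W, and all degrees are O(Δ).

*Step 2: Copy W.* Fix the states of the pairs of Φ inside W. At least 3t pairs of Φ remain uniform. Choose disjoint sets W_1, …, W_2K, each a union of plain blocks outside W, with |W| ≤ |W_i| ≤ |W| + 40Δ.

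Turning the graph on W_i into a copy of the graph on W, plus isolated vertices, requires changing O(KΔ³) pairs. Let list i swap each of these with its own pair of Ψ that lies outside W and has the required state. There are enough such pairs, because the lists need O(K²Δ³) = o(n) in total. Swaps from distinct lists are separated. Run Algorithm 1. When the conclusion of Lemma 4 holds, with K in the role of r, more than K lists finish.

For each finished list, exchanging W with its copy is an automorphism of the final graph. So if μ was sensitive for f at the start, the final graph has K separated sensitive swaps, namely the images of μ. For a fixed sequence of outcomes, Lemma 3 bounds the probability of this by 2^(−δt).

As in Lemma 7, we sum these bounds and the failure probabilities of Lemma 4 over all possible sequences of outcomes. There are n^(O(r log n)) = 2^(o(n)) sequences, so the sum is 2^(−Ω(n)). ∎

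For an increasing property, g can be chosen nondecreasing. So at every density in this range, an increasing property either agrees with a test of the form "at least m edges" with overwhelming probability, or requires PS = Ω(n^(1/5)/log n). By Theorem 2, the same alternative holds for one pass with the bound S = Ω(n).

### 4.4 Upper Bounds

Theorems 1 and 2 fail if slightly more space is allowed.

**Theorem 4.** Let C be a sufficiently large constant, and suppose that M = min(n, qn²) ≥ C log n.

(a) If q ≤ 1/40, there are an invariant and a graph X such that X_q is exceptional with probability 1 − o(1). The invariant can be computed deterministically in one pass and O(M log n) bits. If q ≥ 1/n, it can also be computed deterministically in two passes and O(qn log n) bits.

(b) If 1/40 ≤ q ≤ 1/2, there is an invariant, computable deterministically in one pass and n bits, for which G(n, q) is exceptional with probability at least 1/100.

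*Proof.* (a) Let f(G) = 1 if |G| ≤ 2qn² and some vertex has degree at least M/5, and let f(G) = 0 otherwise. In a uniformly random graph with m ≤ 2qn² edges, each degree is hypergeometric with mean at most 4qn ≤ M/10. The Chernoff bound gives g(m) = 0 for all these m. If X is a star with ⌊M/2⌋ edges, then f(X_q) = 1 with probability 1 − o(1).

In one pass, keep the degrees of the at most 4M vertices seen, and stop if the number of edges exceeds 2qn². For two passes and q ≥ 1/n, run the frequent-items algorithm of Misra and Gries [13] on the stream of endpoints with ⌈20qn⌉ counters. If |G| ≤ 2qn², it retains every vertex of degree at least n/5. The second pass computes the degrees of the retained vertices.

(b) Let f be the number of vertices of odd degree, which takes one bit per vertex. The swap (wu, wu′) changes f when its two states differ and the degrees of u and u′ have the same parity. This has probability q(1 − q) − o(1) ≥ 1/50. The swap preserves both the edge count and the distribution G(n, q). When it changes f, one of the two graphs is exceptional. ∎

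## 5 Conclusion

We have shown that an invariant computed exactly with PS = o(n/log n) carries no information beyond the edge count once a vanishing fraction of the pairs is flipped at random. With n bits and one pass, this is no longer true. For algorithms with polylogarithmically many passes, the semi-streaming bound is therefore, up to polylogarithmic factors, the point at which exact computation on typical graphs becomes possible.

Three questions remain. The logarithm in Theorem 1 may be unnecessary. The exponent 1/5 in Theorem 3 may be improvable to 1, since the example of Theorem 4(a) needs a vertex of very large degree. Finally, it would be valuable to have a similar description of the graph parameters that can be approximated in small space.
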